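# A LOOPED STOCHASTIC NEWTON ALGORITHM: FREEZING THE HESSIAN WITHOUT BIAS IN MARKOV CHAIN MONTE CARLO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a looped stochastic Newton algorithm (LSN), a Markov chain that uses a position-dependent metric, never differentiates it, and is exactly reversible for a target density $\pi\propto e^{-f}$ in $n$ dimensions. Each iteration evaluates the metric on a closed loop of logarithmically many random points, and then takes a randomized Newton step with these matrices frozen. Suppose the metric is the Hessian of $f$ and the start is warm. Up to logarithmic factors, the chain mixes after $\mathcal O(n)$ Hessian evaluations for every self-concordant $f$. The bound is $\mathcal O(n^{1/2})$ if $f$ is strongly self-concordant, and $\mathcal O(n^{1/3})$ if its fourth derivative also obeys an affine-invariant nuclear norm bound. No product structure, gradient bound or condition number is involved. The analysis covers other self-concordant metrics and nonconvex $f$, under relative smoothness and a Poincaré inequality. We also show that the $n^{1/3}$ rate is impossible from the mode. In the smallest of the three classes, every algorithm then needs $\Omega(\sqrt{n/\log n})$ rounds of queries, even with polynomially many queries per round and derivatives of all orders.

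**Key words.** Markov chain Monte Carlo; stochastic Newton; position-dependent metric; self-concordance; mixing time; oracle complexity.

**AMS subject classifications.** 60J05, 60J22, 65C05, 65C40, 68Q17

## 1. Introduction.

Langevin proposals are the usual way to bring derivatives into the Metropolis–Hastings algorithm. For a target $\pi\propto e^{-f}$ and a positive definite matrix $G$, they read

$$y=x-\tfrac{\tau}{2}G^{-1}\nabla f(x)+\sqrt{\tau}\,\mathcal N(0,G^{-1}).\tag{1.1}$$

If $G$ is constant and $\pi$ is a smooth product, the step size $\tau$ can be of order $n^{-1/3}$ [24]. A constant $G$, however, leaves a dependence on the global condition number of $f$. This is also true of recent fixed-metric samplers with much better dimension dependence [6, 22]. In optimization, Newton's method removes the condition number for all self-concordant functions [21]. Its sampling counterpart takes $G=\nabla^2f(x)$, as in the stochastic Newton method [18] and related manifold methods [10]. In continuous time this works perfectly: the Newton–Langevin diffusion has spectral gap at least one whenever $\nabla^2 f$ is positive definite [3, 7].

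The difficulty is in the discretization. Bui-Thanh and Ghattas [5] observed that recomputing the Hessian for the reverse move reduces the step size to order $n^{-1}$, even on product targets. They proposed to freeze it during the Metropolis test. Under an assumption on one term of the acceptance ratio, they recovered the scaling $n^{-1/3}$ for products with arbitrary variances. They left open the treatment of nonproduct targets with their true Hessian, and of approximate Hessians.

Freezing has a cost. The reverse density in [5] is not the one with which the chain proposes from $y$, so the detailed balance argument does not apply. Indeed, in one dimension the formal small-step limit is $dx=-f'/(2f'')\,dt+(f'')^{-1/2}dW$, whose invariant density is proportional to $f''e^{-f}$. This raises the question studied here. Can a local Hessian be frozen without bias, and does the $n^{1/3}$ complexity then hold beyond product targets?

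The mixing bounds known for general position-dependent metrics are far from this. For a metric that is only self-concordant, Metropolis-adjusted mirror and preconditioned Langevin algorithms have bounds of order $n^3$, given a bound on the gradient [25, 26]. Several further hypotheses on the metric give bounds linear in $n$ [14, 15, 26]. A nearly linear bound is also available if the mirror Brownian motion can be simulated exactly [6]. Better results hold for special metrics that are explicit log-Laplace transforms [11], notably the logarithmic barrier of a polytope [12].

We answer the question affirmatively, with an exactly reversible chain that only evaluates the metric. For $G=\nabla^2f$ and a warm start, the number of Hessian evaluations is as follows, up to logarithms and with the constant $M$ of Section 4 held fixed.

| Assumption on $f$ | Hessian evaluations |
|---|---|
| self-concordant | $n$ |
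| strongly self-concordant, condition (R1) | $n^{1/2}$ |
| (R1) and the fourth-order condition (R2) | $n^{1/3}$ |

Theorem 4.5 is more general. The metric need not be the Hessian of $f$, and $f$ need not be convex, provided that $f$ is smooth relative to a self-concordant metric in which $\pi$ satisfies a Poincaré inequality.

The paper [5], following [8], also noted that Langevin chains started near the mode need the smaller step size $n^{-1/2}$. Theorem 4.7 shows that a $\sqrt n$ transient, up to a logarithm, is unavoidable for every algorithm on the class in the last row.

Our method builds on samplers that condition on a noisy copy of the state [17, 27]. There the noise has a fixed covariance, so its likelihood is Gaussian in the state. We obtain an almost Gaussian likelihood for a varying metric by closing a chain of noisy copies into a loop. Wrapping a chain around by reusing its random numbers is an idea of Neal [19], who used it to remove burn-in. Here the density of the wrapped chain serves as a likelihood. We handle rare bad events by a weak Poincaré inequality, as in [1, 12]. The lower bound uses a chain of hidden directions [20] and a wall that conceals them [4]. Gates on blocks of coordinates also appear in Dogariu's lower bounds for parallel log-concave sampling [9]. The additional task here is to make the potential satisfy (R1) and (R2), with a known minimizer.

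Section 2 describes the algorithm, and Section 3 proves that it is exact. Section 4 contains the complexity analysis, first from a warm start and then in the transient phase. Section 5 gives examples, and Section 6 concludes.

## 2. A looped stochastic Newton algorithm (LSN).

Let $\Omega\subset\mathbb R^n$ be open and convex, and let $\pi\propto e^{-f}$ be a probability density on $\Omega$ with $f\in C^2$. Let $G$ be a $C^1$ field of positive definite matrices on $\Omega$. Fix an integer $K\ge1$ and a step size $\tau>0$ with $\nabla^2f\succ-G/\tau$.

Write $k_x(z,\cdot)$ for the density of $\mathcal N(x,\tau G(z)^{-1})$. As a function of $x$, the value $k_x(z,z')$ is Gaussian, with the frozen precision $G(z)/\tau$. A trajectory of the kernel $k_x$ therefore has a Gaussian likelihood in $x$, except for the law of its first point. A closed loop has no first point.

To build a loop we use the matrix

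$$R(z,u)=\big(G(z)^{-1}G(u)\big)^{1/2}=G(u)^{-1/2}\big(G(u)^{1/2}G(z)^{-1}G(u)^{1/2}\big)^{1/2}G(u)^{1/2}.\tag{2.1}$$

It maps $\mathcal N(0,\tau G(u)^{-1})$ to $\mathcal N(0,\tau G(z)^{-1})$, and its inverse is $R(u,z)$.

---

**Algorithm 1** One LSN iteration from $x$

1. *Pilot.* Independently for $i=1,2$, set $u^i_0=x$ and draw $u^i_{j+1}\sim k_x(u^i_j,\cdot)$ for $j=0,\dots,K$.
2. *Crossover.* Set $z^2_0=z^1_{K+1}=u^1_{K+1}$ and $z^1_0=z^2_{K+1}=u^2_{K+1}$.
3. *Replay.* Set $z^i_{j+1}=x+R(z^i_j,u^i_j)(u^i_{j+1}-x)$ for $j=0,\dots,K-1$. If any point in Steps 1–3 falls outside $\Omega$, stay at $x$. Otherwise let $\omega=(z^i_j)_{i=1,2;\ 0\le j\le K}$.
4. *Newton step.* Draw $y$ from the Gaussian $\gamma_\omega$ in (2.2).
5. Move to $y$ with probability $\min\{1,w_\omega(y)/w_\omega(x)\}$, with $w_\omega$ from (2.4). Otherwise stay at $x$.

---

Put $z=z^1_0$. Let $q_\omega$ be the second-order Taylor polynomial of $f$ at $z$, and let $r_\omega=f-q_\omega$. Sums and products over $(i,j)$ run over $i=1,2$ and $0\le j\le K$. Define $\Phi_\omega(x)=\prod_{i,j}k_x(z^i_j,z^i_{j+1})$. The proposal is the Gaussian density proportional to $e^{-q_\omega}\Phi_\omega$, namely

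$$\gamma_\omega=\mathcal N\Big(z-Q^{-1}\Big[\nabla f(z)-\frac1\tau\sum_{i,j}G(z^i_j)(z^i_{j+1}-z)\Big],\;Q^{-1}\Big),\qquad Q=\nabla^2f(z)+\frac1\tau\sum_{i,j}G(z^i_j).\tag{2.2}$$

Given $\omega$ and any state $x$, the pilot points that would have produced $\omega$ are recovered from

$$u^i_0=x,\qquad u^i_{j+1}=x+R(u^i_j,z^i_j)(z^i_{j+1}-x),\quad 0\le j<K.\tag{2.3}$$

With these points, set

$$\Lambda_\omega(x)=\prod_{i=1}^2\frac{k_x(u^i_K,z^i_{K+1})}{k_x(z^i_K,z^i_{K+1})},\qquad w_\omega(x)=\Lambda_\omega(x)\,e^{-r_\omega(x)}.\tag{2.4}$$

Both are defined to be zero if $x$ or a point of (2.3) lies outside $\Omega$.

An iteration uses $\mathcal O(K)$ evaluations of $G$ and $\mathcal O(1)$ evaluations of $f$, $\nabla f$ and $\nabla^2f$. Every step commutes with affine changes of coordinates.

## 3. Exactness of LSN.

**LEMMA 3.1.** *The loop produced from $x$ has the sub-probability density $p(\omega\mid x)=\Lambda_\omega(x)\Phi_\omega(x)$. The missing mass is the probability of leaving $\Omega$ in Steps 1–3.*

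*Proof.* The pilot points have density $\prod_{i,j}k_x(u^i_j,u^i_{j+1})$. The two points $u^i_{K+1}$ are copied into $\omega$. With those fixed, the map from the other pilot points to the other loop points is block triangular. Its diagonal blocks are $R(z^i_j,u^i_j)$, and its inverse is (2.3). For $j<K$,

$$k_x(u^i_j,u^i_{j+1})/\det R(z^i_j,u^i_j)=k_x(z^i_j,z^i_{j+1}).$$

The two factors with $j=K$ are unchanged, and they account for $\Lambda_\omega$. ∎

Let $\Pi(dx,d\omega)=\pi(x)p(\omega\mid x)\,dx\,d\omega$. By the lemma, its density is $C_\omega\gamma_\omega(x)w_\omega(x)$, where $C_\omega$ does not depend on $x$. Let $P$ be the transition operator of Algorithm 1.

**PROPOSITION 3.2.** *The operator $P$ is reversible for $\pi$ and positive semidefinite on $L^2(\pi)$. Its Dirichlet form is*

$$\mathcal E(\varphi)=\frac12\int C_\omega\iint\min\{w_\omega(x),w_\omega(y)\}\,(\varphi(x)-\varphi(y))^2\,\gamma_\omega(dx)\gamma_\omega(dy)\,d\omega.\tag{3.1}$$

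*Proof.* The density of accepted moves from $x$ to $y$ at stationarity is

$$\int C_\omega\gamma_\omega(x)\gamma_\omega(y)\min\{w_\omega(x),w_\omega(y)\}\,d\omega,$$

which is symmetric. It is a positive semidefinite kernel because $\min\{a,b\}=\int_0^\infty1_{a>t}1_{b>t}\,dt$. Staying at $x$ adds a nonnegative multiplication operator. ∎

## 4. Complexity and scaling analysis for LSN in high dimensions.

Write $\|v\|_x^2=v^TG(x)v$, and let $\|\cdot\|_{x,*}$ be the dual norm. Coordinates are *normalized at $x$* if $x=0$ and $G(0)=I$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We assume the following, with $\beta\ge 1$ and $C_{\rm P}\ge1$.

* **(H1)** The metric is self-concordant. That is, in coordinates normalized at any point, the open unit ball lies in $\Omega$ and $\|DG(0)[v]\|\le2|v|$.
* **(H2)** $-\beta G\preceq\nabla^2f\preceq\beta G$.
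* **(H3)** $\operatorname{Var}_\pi\varphi\le C_{\rm P}\,\mathbb E_\pi\|\nabla\varphi\|_{x,*}^2$ for all bounded locally Lipschitz $\varphi$.

Integrating (H1) along a segment gives the familiar comparison

$$(1-d)^2G(x)\preceq G(y)\preceq(1-d)^{-2}G(x)\qquad\text{if }d=\|y-x\|_x<1.\tag{4.1}$$

For a field $A$ of symmetric matrices and a constant $M\ge2$, we consider two further conditions. Each is required in coordinates normalized at any point, and for all $v$.

* **(R1)** $A\in C^1$, $\|DA(0)[v]\|_F\le M|v|$, and $\sum_k|\partial_kA(0)v|^2\le M^2|v|^2$.
* **(R2)** $A\in C^2$, and $\|\nabla^2(v^TAv)(0)\|_1\le M^2|v|^2$.

If $A$ is a Hessian, the two inequalities in (R1) coincide. For $A=G=\nabla^2f$ and $M=2$, they are the strong self-concordance of [15].

We treat three cases together, each with its own complexity parameter $\Gamma$.

* **(a)** No further assumption. Put $M=2\sqrt n$ and $\Gamma=n+\beta\sqrt n$.
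* **(b)** $G=\nabla^2\phi$ for some $\phi$, and $G$ satisfies (R1) with $M\le2\sqrt n$. Put $\Gamma=(M+\beta)\sqrt n$.
* **(c)** Both $G$ and $\nabla^2f$ satisfy (R1) and (R2). Put $\Gamma=\beta+M^2+(M^2n)^{1/3}$.

The first inequality in (R1) holds for $G$ in all three cases.

Fix a warmness $W\ge1$ and a tolerance $\varepsilon\in(0,1)$, and choose

$$\mathcal L=\log\frac{2n\Gamma C_{\rm P}W}{\varepsilon},\quad L=C_0\mathcal L^2,\quad N=n\Gamma L,\quad \tau=\frac1{L^2\Gamma},\quad K=\lceil5\log N\rceil.\tag{4.2}$$

The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_0$. The absolute constant $C_0$ is chosen last and large. In particular, $N^{CK}\le e^{L/8}$ for every $C$ that occurs below. We also set

$$\ell=6\sqrt{\tau nL},\qquad\rho=e^{-L/4},\qquad\delta=e^{-3L/4}.$$

Let $\vartheta=3\beta$ in cases (a) and (b). Let $\vartheta=C_1M\sqrt{\tau L}$ in case (c), where $C_1$ is an absolute constant supplied by Lemma 4.1. Substitution gives, in every case,

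$$\tau M^2\le4L^{-2},\qquad\sqrt\tau\,\vartheta\,\ell\le CL^{-3/2},\qquad N^{-1}\le\ell\le N.\tag{4.3}$$

We use three facts about a standard Gaussian vector $\xi$.

* **(T1)** If $g$ is $\sigma$-Lipschitz, then $\mathbb P(g(\xi)\ge\mathbb Eg(\xi)+s)\le e^{-s^2/(2\sigma^2)}$ [16].
* **(T2)** If $g\ge0$ is Lipschitz and $\mathbb P(g(\xi)>0)\le1/2$, then $\mathbb Eg(\xi)\le2\,\mathbb E|\nabla g(\xi)|$. This is Cheeger's inequality for Gaussian measure [16].
* **(T3)** Let $F$ be a Lipschitz map into symmetric $d\times d$ matrices, with $\sum_k(\partial_kF)^2\preceq\sigma^2I$ almost everywhere. Then $\mathbb P(\|F(\xi)-\mathbb EF(\xi)\|>s)\le2d\,e^{-s^2/(5\sigma^2)}$.

To obtain (T3), apply the Maurey–Pisier inequality [23] to the convex function $X\mapsto\operatorname{tr}e^{\lambda X}$. Then use the bound $\mathbb E\operatorname{tr}\exp(\sum_k\xi_kB_k)\le d\exp(\|\sum_kB_k^2\|/2)$ of [28] and Markov's inequality.

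### 4.1. Stability of the metric under Gaussian steps.

In cases (b) and (c), a step of length $\ell$ may go far outside the ellipsoid in which (4.1) applies. We first show that the metric nevertheless changes little in a random direction.

Normalize at $x$. Call a point $z$ *stable* if

$$z\in\Omega,\qquad|z|\le\ell,\qquad\|G(z)-I\|\le\tfrac1{10},\qquad\|\nabla^2f(z)-\nabla^2f(0)\|\le\vartheta.$$

**LEMMA 4.1.** *Let $S_1,S_2$ be fixed matrices with $\|S_i-I\|\le1/2$. With probability at least $1-N^Ce^{-L}$, every point of the triangle with vertices $0$, $\sqrt\tau S_1\xi$ and $\sqrt\tau S_2\xi$ is stable.*

*Proof.* By (T1), $|\xi|\le3\sqrt{nL}$ except with probability $e^{-L}$. The triangle then lies in the ball of radius $\ell$. In cases (a) and (b), the bound on $\nabla^2f$ follows from that on $G$ and (H2). In case (a) we have $\ell\le6L^{-1/2}$, so (4.1) finishes the proof.

Let $A=G$ in case (b), and let $A=\operatorname{diag}(G,\nabla^2f)$ in case (c). Put

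$$U=\{z\in\Omega:\|A(z)-A(0)\|<1/2\}.$$

By (H1), the closure of $U$ lies in $\Omega$. On $U$ the local norms are comparable to the Euclidean norm. So the assumed derivative bounds hold there in the present coordinates, up to absolute factors.

Let $g=\|A-A(0)\|$ on $U$ and $g=1/2$ elsewhere. Then $g$ is $CM$-Lipschitz on $\mathbb R^n$. Put $\zeta=\min\{1,2-4g\}$, and put $F=\zeta\,(A-A(0))$, extended by zero outside $U$. The map $F$ is Lipschitz, and (R1) gives $\sum_k(\partial_kF)^2\preceq CM^2I$.

Fix $0\prec\Sigma\preceq4I$ and let $Z_t=\sqrt t\,\Sigma^{1/2}\xi$. Suppose that $t_0\le\tau$ and that $\mathbb Eg(Z_t)\le1/8$ for all $t\le t_0$. By (T1) and (4.3),

$$\mathbb P(g(Z_t)\ge1/4)\le e^{-cL^2}\qquad(t\le t_0).\tag{4.4}$$

By (T3), $\|F(Z_{t_0})-\mathbb EF(Z_{t_0})\|\le CM\sqrt{\tau L}$ except with probability $e^{-L}$.

The mean is a deterministic matrix, so we may bound it one direction at a time. Fix a unit vector $v$. In case (c), let $\psi=v^T(A-A(0))v$. By (R2), $\|\nabla^2\psi\|_1\le CM^2$ on $U$. In case (b) no fourth derivative is available, and we use a second difference:

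$$\psi(z)=L^2\big[\phi(z+v/L)+\phi(z-v/L)-2\phi(z)\big]-1.$$

By (H1), this differs from $v^T(G(z)-I)v$ by at most $C/L$ on $U$. Its Hessian is $L^2[G(z+v/L)+G(z-v/L)-2G(z)]$. By (R1), that matrix has Frobenius norm at most $CLM$, and hence nuclear norm at most $CLM\sqrt n$.

In both cases $|\psi|\le C$ and $|\nabla\psi|\le CM$ on $U$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb E(\zeta\psi)(Z_t)=\frac1{2t}\mathbb E[\psi\,Z_t\cdot\nabla\zeta]+\frac12\mathbb E\big[\nabla\zeta^T\Sigma\nabla\psi+\zeta\operatorname{tr}(\Sigma\nabla^2\psi)\big].$$

The gradient of $\zeta$ vanishes where $g<1/4$. By (4.4), the two terms containing it integrate over $[0,t_0]$ to at most $M\sqrt\tau$. The last term integrates to at most $C\tau M^2$ in case (c). In case (b) it integrates to at most $C\tau LM\sqrt n\le C/L$.

Combining these estimates gives $\mathbb P(g(Z_{t_0})>\theta)\le2e^{-L}$. Here $\theta=CM\sqrt{\tau L}$ in case (c), and $\theta=CM\sqrt{\tau L}+C/L$ in case (b). Since $\theta\le CL^{-1/2}$, we obtain the strict inequality $\mathbb Eg(Z_{t_0})<1/8$. The function $t\mapsto\mathbb Eg(Z_t)$ is continuous and vanishes at zero. We may therefore take $t_0=\tau$.

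Each nonzero point $\sqrt\tau(a_1S_1+a_2S_2)\xi$ of the triangle has the law of $Z_\tau$ for an admissible $\Sigma$. Take a union bound over a grid of $N^C$ pairs $(a_1,a_2)$, and use the Lipschitz bound on $g$. This gives $g\le2\theta$ on the whole triangle, which proves the lemma. ∎

### 4.2. Closing the loop.

For $s=1,2$, let $\mathcal G_s$ be the set of pairs $(x,\omega)$ with $p(\omega\mid x)>0$ that satisfy the following in coordinates normalized at $x$.

1. Every pilot or loop point $v$ has $|v|\le s\ell$ and $\|G(v)-I\|\le s/10$.
2. $|u^i_K-z^i_K|\le sN^{-2}$ for $i=1,2$.
3. $|\nabla r_\omega(0)|\le2s\vartheta\ell$.

**LEMMA 4.2.**

*i) From every $x\in\Omega$, Steps 1–3 produce $(x,\omega)\in\mathcal G_1$ with probability at least $1-\delta$.*

*ii) If $(x,\omega)\in\mathcal G_1$ and $\|y-x\|_x\le2\rho$, then $(y,\omega)\in\mathcal G_2$.*

*iii) On $\mathcal G_2$ we have $1/2\le\Lambda_\omega(x)\le2$.*

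*Proof.* i) Normalize at $x$. Apply Lemma 4.1 successively with $S_1=S_2=G(u^i_j)^{-1/2}$. With high probability, all segments from $0$ to the pilot points are stable.

Now fix $i$, omit it from the notation, and condition on the other pilot. This fixes $z_0$ and leaves the randomness of the present pilot untouched. Suppose that the segment $[u_j,z_j]$ is stable, which is the case for $j=0$. Given the past, and for $j<K$,

$$u_{j+1}=\sqrt\tau S_1\xi,\qquad z_{j+1}=\sqrt\tau R(z_j,u_j)S_1\xi,\qquad S_1=G(u_j)^{-1/2},$$

with a fresh Gaussian $\xi$. Lemma 4.1 applies, so $[u_{j+1},z_{j+1}]$ is stable with high probability.

Write $d_j=|u_j-z_j|$. Integrating along the stable segment gives $\|G(z_j)-G(u_j)\|_F\le CMd_j$. By (2.1), also $\|R(z_j,u_j)-I\|_F\le CMd_j$. Hence, by (T1) and (4.3), except with probability $e^{-L}$,

$$d_{j+1}\le CM\sqrt{\tau L}\,d_j\le d_j/2.$$

Therefore $d_K\le2^{-K}\ell\le N^{-2}$.

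Finally, the segment $[0,z]$ is stable, and

$$\nabla r_\omega(0)=\int_0^1\big(\nabla^2f(z)-\nabla^2f(tz)\big)z\,dt$$

has norm at most $2\vartheta\ell$. The total failure probability is at most $N^Ce^{-L}\le\delta$.

ii) Keep $\omega$ fixed. Let $e_j$ be the distance between the points $u_j$ that (2.3) produces from $x$ and from $y$. The matrix square root is Lipschitz in operator norm on matrices with spectrum in a fixed compact subset of $(0,\infty)$. So (2.1) and (4.1) give

$$e_{j+1}\le C\rho+C(1+\ell)e_j\qquad\text{as long as }e_j\le1/10.$$

By induction, $e_j\le N^{CK}\rho\le e^{-L/8}$. Also, $\nabla r_\omega$ is $C\beta$-Lipschitz near $x$. Thus each quantity in conditions 1–3 changes by at most $N^Ce^{-L/8}$, including the effect of renormalizing at $y$. The margins between $\mathcal G_1$ and $\mathcal G_2$ are at least $N^{-C}$.

iii) By (4.1), $\|G(u_K^i)-G(z_K^i)\|\le CN^{-2}$. Hence $|\log\Lambda_\omega(x)|\le CN^{-2}(n+\ell^2/\tau)\le C/N$. ∎

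Define a cutoff

$$\chi_\omega(x)=\big(1-\rho^{-1}\operatorname{dist}(x,\{x':(x',\omega)\in\mathcal G_1\})\big)_+,$$

with the distance measured in $\|\cdot\|_z$. It equals one on $\mathcal G_1$, and its closed support lies in $\mathcal G_2$ by part ii). Its gradient vanishes almost everywhere on $\mathcal G_1$ and satisfies $\|\nabla\chi_\omega\|_{z,*}\le1/\rho$.

### 4.3. Acceptance of the Newton step.

We know that the current state is typically in the good set. We need a statement about the Gaussian proposal, and isoperimetry supplies it. Put $\bar w_\omega=\int w_\omega\,d\gamma_\omega$. The conditional law of $x$ given $\omega$ under $\Pi$ is $(w_\omega/\bar w_\omega)\gamma_\omega$.

**LEMMA 4.3.** $\Pi\{w_\omega(x)>24\,\bar w_\omega\}\le Ce^{-L/2}$.

*Proof.* Fix $\omega$ with $0<\bar w_\omega<\infty$, and omit the subscript. Let $\delta_\omega=\Pi(\mathcal G_1^c\mid\omega)$ and $g=\chi e^{-r}/(2\bar w)$. By Lemma 4.2 iii), $g\le w/\bar w$ everywhere, and $w/\bar w\le4g$ on $\mathcal G_1$. In particular $\int g\,d\gamma\le1$.

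Use coordinates in which $\gamma$ is standard. Since $Q\succeq G(z)/(2\tau)$, condition 3 and (4.3) give

$$|\nabla g|\le\kappa g+\rho^{-1}(w/\bar w)1_{\mathcal G_1^c},\qquad\kappa=C\sqrt\tau\vartheta\ell\le\frac1{12L}.$$

Let $J(t)=\int(g-t)_+\,d\gamma$, so that $J'(t)=-\gamma(g>t)$ almost everywhere. For $t\ge2$ we have $\gamma(g>t)\le1/2$. Applying (T2) to $(g-t)_+$ gives

$$J(t)\le2\kappa\big(J(t)-tJ'(t)\big)+2\delta_\omega/\rho.$$

On $[2,3]$ this implies $J'\le-L(J-4\delta_\omega/\rho)$. Hence $J(3)\le e^{-L}+4\delta_\omega/\rho$, and

$$\Pi(w>24\bar w\mid\omega)\le\delta_\omega+4\int_{g>6}g\,d\gamma\le\delta_\omega+8J(3).$$

Integrate over $\omega$. Lemma 4.2 i) gives $\int\delta_\omega\,\Pi(d\omega)\le\delta$, and $\delta/\rho=e^{-L/2}$. ∎

### 4.4. Complexity from a warm start.

It remains to show that conditioning on the loop leaves enough variance. For bounded $\varphi$, let $\bar\varphi(\omega)$ be its conditional mean given $\omega$ under $\Pi$. Put

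$$\mathcal V(\varphi)=\int(\varphi(x)-\bar\varphi(\omega))^2\,d\Pi.$$

**LEMMA 4.4.** $\operatorname{Var}_\pi\varphi\le CC_{\rm P}K^2\tau^{-1}\,\mathcal V(\varphi)$.

*Proof.* Define

$$V(x)=\int(\bar\varphi(\omega)-\varphi(x))^2p(\omega\mid x)\,d\omega,\qquad Z(x)=\int\chi_\omega(x)\Phi_\omega(x)\,d\omega,$$

$$\psi(x)=\frac1{Z(x)}\int\bar\varphi(\omega)\chi_\omega(x)\Phi_\omega(x)\,d\omega.$$

Then $\mathbb E_\pi V=\mathcal V(\varphi)$. Lemma 4.2 gives $1/4\le Z\le2$, and Jensen's inequality gives $(\psi-\varphi)^2\le8V$.

The function $\psi$ is bounded. It is locally Lipschitz because, for $x$ in a small ball, all contributing loops lie in a bounded set and have uniformly comparable metrics. For almost every $x$, in coordinates normalized there and for a unit vector $v$,

$$v\cdot\nabla\psi=\frac1Z\int(\bar\varphi-\psi(x))\big(\chi_\omega\,v\cdot\nabla\log\Phi_\omega+v\cdot\nabla\chi_\omega\big)\Phi_\omega\,d\omega.\tag{4.5}$$

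The integrand is supported in $\mathcal G_2$, where $\Phi_\omega\le2p(\omega\mid x)$. Moreover,

$$v\cdot\nabla\log\Phi_\omega=\tau^{-1}\sum_{i,j}v^TG(z^i_j)z^i_{j+1}.$$

Condition on the other pilot and on $u^i_1,\dots,u^i_j$. This determines $z^i_j$. The point $z^i_{j+1}$ is then a centered Gaussian, with covariance $\tau G(z^i_j)^{-1}$ if $j<K$ and $\tau G(u^i_K)^{-1}$ if $j=K$. On $\mathcal G_2$, each of the $2K+2$ terms therefore has second moment at most $C/\tau$. The cutoff term has second moment at most $C\delta/\rho^2\le C$.

The Cauchy–Schwarz inequality in (4.5) now yields $\|\nabla\psi\|_{x,*}^2\le CK^2\tau^{-1}V(x)$. Apply (H3) to $\psi$, and use $\operatorname{Var}_\pi\varphi\le2\operatorname{Var}_\pi\psi+2\,\mathbb E_\pi(\psi-\varphi)^2$. ∎

The preceding lemmas combine into the main result.

**THEOREM 4.5.** *Assume (H1)–(H3) and one of the cases (a), (b), (c), with the corresponding $\Gamma$. Run Algorithm 1 with the parameters (4.2), from an initial law $\mu_0\le W\pi$. There is an absolute constant $C_*$ such that*

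$$\chi^2(\mu_0P^k\,\|\,\pi)\le\varepsilon^2\qquad\text{for all }k\ge C_*\,C_{\rm P}\,\Gamma\,\mathcal L^7.$$

*Each iteration uses $\mathcal O(\mathcal L)$ evaluations of the metric.*

*Proof.* If $w_\omega(x)$ and $w_\omega(y)$ are both at most $24\bar w_\omega$, their minimum is at least $w_\omega(x)w_\omega(y)/(24\bar w_\omega)$. So (3.1) and Lemma 4.3 give

$$24\,\mathcal E(\varphi)\ge\mathcal V(\varphi)-Ce^{-L/2}\|\varphi\|_\infty^2.$$

By Lemma 4.4,

$$\operatorname{Var}_\pi\varphi\le T\big(\mathcal E(\varphi)+e^{-L/2}\|\varphi\|_\infty^2\big),\qquad T=CC_{\rm P}K^2/\tau.$$

Let $\varphi_k=P^k(d\mu_0/d\pi)$, which takes values in $[0,W]$. Since $0\preceq P\preceq I$, we have $\operatorname{Var}_\pi\varphi_{k+1}\le\operatorname{Var}_\pi\varphi_k-\mathcal E(\varphi_k)$. Iterating gives

$$\operatorname{Var}_\pi\varphi_k\le We^{-k/T}+TW^2e^{-L/2}.$$

The second term is at most $\varepsilon^2/2$ by the choice of $L$. The first is at most $\varepsilon^2/2$ once $k\ge T\log(2W/\varepsilon^2)$. Finally, $T=\mathcal O(C_{\rm P}\Gamma\mathcal L^6)$. ∎

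In cases (a) and (b), the proof works unchanged with the linear Taylor polynomial in place of $q_\omega$. The Hessian of $f$ is then not needed.

We call $f$ *self-concordant* if it is $C^3$, has positive definite Hessian, tends to infinity at $\partial\Omega$, and satisfies $|D^3f[v,v,v]|\le2(D^2f[v,v])^{3/2}$. Below, $\widetilde{\mathcal O}$ hides powers of $\mathcal L$.

**COROLLARY 4.6.** *Let $f$ be self-concordant with $e^{-f}$ integrable, and let $G=\nabla^2f$. From a $W$-warm start, LSN reaches total variation error $\varepsilon$ with the following numbers of evaluations of $(f,\nabla f,\nabla^2f)$:*

* *$\widetilde{\mathcal O}(n)$ in general;*
* *$\widetilde{\mathcal O}(M\sqrt n)$ if $\nabla^2f$ satisfies (R1);*
* *$\widetilde{\mathcal O}(M^2+(M^2n)^{1/3})$ if $\nabla^2f$ satisfies (R1) and (R2).*

*If the minimizer is given instead of a warm start, annealed LSN achieves the same error with $\widetilde{\mathcal O}(\sqrt n)$ times as many evaluations.*

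*Proof.* Hypothesis (H1) is standard [21, Chapter 5], and (H2) holds with $\beta=1$. Hypothesis (H3) with $C_{\rm P}=1$ is the Brascamp–Lieb inequality [3], in its form for convex domains [2]. If $M>2\sqrt n$, the second bound follows from the first.

For the last assertion we anneal as in [13]. Let $\pi_b\propto e^{-bf}$ for $b\ge1$. With the metric $b\nabla^2f$, all the hypotheses persist. Normalize at the minimizer, with $f(0)=0$. Self-concordance gives $|f(x)-|x|^2/2|\le|x|^3$ for $|x|\le1/2$, and $f(x)\ge|x|-\log(1+|x|)$ on $\Omega$. Hence $\mathcal N(0,I/b_0)$ is within $\varepsilon/2$ of $\pi_{b_0}$ for $b_0=(2n/\varepsilon)^C$.

By Prékopa's theorem, $b^n\int e^{-bf}=\int e^{-bf(y/b)}dy$ is log-concave in $b$. For $b(1-\frac1{2\sqrt n})\le b'\le b$, it follows that

$$1+\chi^2(\pi_b\,\|\,\pi_{b'})\le\big(1-\tfrac1{4n}\big)^{-n}\le\tfrac43.$$

Thus, for small $\eta>0$, the law $\pi_b$ is within $\eta$ of a $C/\eta$-warm start for $\pi_{b'}$. Apply Theorem 4.5 in each of the $\mathcal O(\sqrt n\log(2n/\varepsilon))$ stages from $b_0$ to $1$, with $\eta$ and the tolerance small enough that the errors sum to $\varepsilon/2$. ∎

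### 4.5. Complexity in the transient phase.

Call a convex function *$M$-regular* if its Hessian is positive definite and satisfies (R1) and (R2), with that Hessian as the metric. Multiplying the function by $B$ divides $M$ by $\sqrt B$.

A sum of $M$-regular functions of affine images of $x$ is again $M$-regular, provided its Hessian is positive definite. To see this, normalize the sum and each summand. The stacked linear maps then form an isometry $V=(V_j)_j$. The matrix in (R1) or (R2) for the sum is $V^T\operatorname{diag}(X_j)V$, where $X_j$ is the corresponding matrix of the $j$th summand in the direction $V_jv$. Compression does not increase the Frobenius or nuclear norm, and $\sum_j|V_jv|^2=|v|^2$.

In the following theorem, a query at a point returns all derivatives of $f$ there, or reports that the point is outside $\Omega$. The queries in a round may depend on the answers from all earlier rounds.

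**THEOREM 4.7.** *For every $q\ge0$ there is $c_q>0$ such that the following holds for all large $n$. Consider any randomized algorithm that makes at most $c_q\sqrt{n/\log n}$ rounds of at most $n^q$ queries. There is a smooth, self-concordant, $2$-regular $f$, minimized at the origin, for which the output of the algorithm has total variation distance at least $1-2/n$ from $\pi$.*

*Proof.* **The construction.** Let $\lambda^2=C_2(q+1)\log n$ and $T=c_2\sqrt n$. Let $B\ge1$, and put $t_*=T/(2B)$. The absolute constants $C_2$, $B$ and $c_2$ are chosen below, in that order. Set

$$m=\lfloor t_*/(22\lambda)\rfloor,\qquad b=\lfloor n/(2m)\rfloor,\qquad k=n-1-mb.$$

The variables are $t\in\mathbb R$, $w\in\mathbb R^k$ and $y_1,\dots,y_m\in\mathbb R^b$. Draw independent uniform unit vectors $e_1,\dots,e_m\in\mathbb R^b$.

Fix a smooth even function $\sigma$ with values in $(0,1]$, equal to $1$ on $[-2,2]$ and to $u^{-2}$ for $|u|\ge3$. Define $h$ by $h(0)=h'(0)=0$ and $h''(u)=\sigma(u/\lambda)$. Then $h$ is $C$-regular, $|h'|\le C\lambda$, and $h(u)=u^2/2$ for $|u|\le2\lambda$. Let $h_j(t)$ be $h(t-10\lambda j)$ minus its tangent line at $t=0$. Also fix a smooth $\alpha:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

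For block $j$, write $u=\langle e_j,y\rangle$ and $s=t-10\lambda j$, and define

$$g_j(y)=\tfrac12|y-ue_j|^2+h(u),\qquad\Psi(g)=-b\log(1-g/b),$$

$$E(u,s)=\alpha(|u|/\lambda)\,\alpha(s/\lambda+6)\log(u-s),$$

$$F_j(t,y)=\Psi(g_j(y))+h_j(t)-\log(u-s)+E(u,s).$$

The potential is

$$f=B\Big[\frac{2kt}T-\sum_{i=1}^k\log\big((T+t)^2-w_i^2\big)+\sum_{j=1}^mF_j(t,y_j)\Big].$$

Its domain is the convex set $\Omega$ on which $|w_i|<T+t$ for all $i$, and $g_j<b$ and $u>s$ in every block. It tends to infinity at $\partial\Omega$. On $\Omega$ we have $u-s\le n$ for large $n$.

Near any point with $|u|<\lambda$ and $s<-5\lambda$, the function $F_j$ equals

$$F_j^0(t,y)=\Psi(|y|^2/2)+h_j(t),\tag{4.6}$$

which does not involve $e_j$. In particular, $\nabla f(0)=0$.

**Regularity.** First consider $\Psi\circ g_j$. With $a=(1-g_j/b)^{-1}\ge1$, we have $\Psi^{(p)}=(p-1)!\,a^pb^{1-p}$. The Hessian is $a\nabla^2g_j+(a^2/b)\nabla g_j\nabla g_j^T$. On unit vectors for this Hessian, $|Dg_j|\le\sqrt b/a$, and $|D^pg_j|\le C/a$ for $p=2,3,4$.

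Expand the third or fourth derivative of $\Psi\circ g_j$ by the chain rule. A term with $p$ factors involving $g_j$, of which $p_1$ are first derivatives, is at most $Cb^{1-p+p_1/2}$, and this is at most $C$. View the term as a bilinear form in the two free arguments of (R1) or (R2). It has rank at most one unless it is a multiple of $\nabla^2g_j$. In that event its operator norm is at most $Cb^{-1/2}$ for the third derivative, and at most $Cb^{-1}$ for the fourth. Since the dimension is $b$, the function $\Psi\circ g_j$ is $C$-regular. Hence so is $F_j-E$.

On the support of $E$ we have $|u|\le2\lambda$ and $s\le-4\lambda$. There the Hessian of $F_j-E$ dominates $du^2+(\lambda/s)^2ds^2$. Direct differentiation gives

$$|\partial_u^i\partial_s^lE|\le C\lambda^{-i}|s|^{-l}\log n\qquad(i+l\le4).$$

So the derivatives of $E$ of orders two to four are at most $C\lambda^{-2}\log n$ in the local norm. They involve only two coordinates. For large $C_2$, the function $F_j$ is therefore convex and $C$-regular.

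The remaining terms of $f$ are linear, or are negative logarithms of affine functions. We can thus fix an absolute $B$ for which $f$ is $2$-regular. It is then self-concordant, and it is minimized at the origin.

**Location of the mass.** Integrating out $w$ and the $y_j$ shows that the marginal density of $t$ is

$$\varrho(t)\propto(T+t)^{(2B+1)k}e^{-2Bkt/T}\prod_jZ_j(t),\qquad Z_j(t)=\int e^{-BF_j(t,y)}\,dy.$$

The explicit factor is maximal at $t_*$, where it exceeds its value at $t_*/2$ by a factor $e^{cn}$.

Let $Z^0=\int e^{-B\Psi(g_j(y))}dy$, and let $0\le t\le t_*$. Since $h_j\ge0$ and $u-s\le n$, we have $Z_j(t)\le n^BZ^0$.

For a lower bound, choose $D>0$ with $h(D)=b/2$. Then $D\ge cb/\lambda\ge cn/T\ge4T$ if $c_2$ is small. Put $\mu=T/D$, so that $\mu b\le C\lambda T$. The map $y\mapsto(1-\mu)y+\mu De_j$ has Jacobian at least $e^{-2\mu b}$. By convexity, it increases $\Psi\circ g_j$ by at most $\mu b$. It sends $\{u\ge0\}$, which carries half of $Z^0$, into $\{u\ge T\}$. On the latter set, $-\log(u-s)+E\le0$. Also $h_j(t)\le C\lambda T$. Therefore $Z_j(t)\ge e^{-C\lambda T}Z^0$.

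It follows that $\prod_jZ_j$ varies on $[0,t_*]$ by a factor of at most $e^{Cm\lambda T}\le e^{CT^2}$. For small $c_2$ we conclude that $\varrho(t_*)\ge e^{cn}\varrho(t_*/2)$. Since $\varrho$ is log-concave, $\varrho(t+t_*/2)\ge e^{cn}\varrho(t)$ for all $t\le t_*/2$. Hence

$$\pi(t\le t_*/2)\le e^{-cn}.\tag{4.7}$$

**Progress of the algorithm.** Choose $c_q$ so that there are at most $m-1$ rounds, and regard the output as a query in round $m$. Call a query *blind to $j$* if

$$|\langle e_j,y_j\rangle|\le\lambda|y_j|/\sqrt{5b}.$$

For such a query there are two possibilities. If $|y_j|^2\le4b$, then $|u|<\lambda$. If $|y_j|^2>4b$, then $g_j(y_j)>b$, and the query is outside the domains of both $F_j$ and $F_j^0$.

Consider a query that is blind to all $j\ge r$. If $t\ge10\lambda r+\lambda$, it is outside $\Omega$, because of block $r$. Otherwise, by (4.6), its answer is unchanged when $F_j$ is replaced by $F^0_j$ for all $j>r$. This rule for answering depends only on $e_1,\dots,e_r$.

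Simulate the algorithm, using this rule in round $r$. The queries of round $r$ are then independent of $e_r,\dots,e_m$. By concentration on the sphere, a given query fails to be blind to a given $j\ge r$ with probability at most $2e^{-\lambda^2/10}$. For large $C_2$, a union bound makes the probability of any failure at most $1/n$.

When there is no failure, the simulated and true runs coincide. The output is then outside $\Omega$, or has $t\le11\lambda m\le t_*/2$. For some fixed choice of the $e_j$, this conclusion holds with probability at least $1-1/n$. Comparison with (4.7) completes the proof. ∎

On $2$-regular potentials, Corollary 4.6 and Theorem 4.7 therefore give a polynomial separation. A warm start costs $\widetilde{\mathcal O}(n^{1/3})$ evaluations. Starting from the mode costs at least $c\sqrt{n/\log n}$ in the worst case, and at most $\widetilde{\mathcal O}(n^{5/6})$.

## 5. Examples.

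### 5.1. Product targets and generalized linear models.

Let $f(x)=\frac12x^TQ_0x+\sum_i\phi_i(a_i^Tx)$ on $\mathbb R^n$, with $Q_0\succeq0$, convex $\phi_i\in C^4$, a positive definite Hessian, and $e^{-f}$ integrable. Put $\sigma_i=a_i^T(\nabla^2f)^{-1}a_i$. Suppose that for some $s\ge2$,

$$|\phi_i'''|\sqrt{\sigma_i}\le s\,\phi_i'',\qquad|\phi_i''''|\,\sigma_i\le s^2\phi_i''.\tag{5.1}$$

In coordinates where $\nabla^2f=I$, the vectors $b_i=\sqrt{\phi_i''}\,a_i$ satisfy $\sum_i b_ib_i^T\preceq I$. Hence $\|\sum_i c_ib_ib_i^T\|_F^2\le\sum_i c_i^2|b_i|^2$ for any scalars $c_i$, which gives (R1) with $M=s$. The triangle inequality gives (R2) with the same constant.

With $G=(s^2/4)\nabla^2f$, we are in case (c) with $M=2$, $\beta=1$ and $C_{\rm P}=s^2/4$. The cost from a warm start is $\widetilde{\mathcal O}(s^2n^{1/3})$.

Condition (5.1) holds for the product targets of [5] when their third and fourth derivatives are bounded, whatever the component variances. It also holds for logistic regression and for discretized log-Gaussian Cox processes with a Gaussian prior. There $|\phi_i'''|,|\phi_i''''|\le\phi_i''$, so one may take $s^2=\max\{4,\max_ia_i^TQ_0^{-1}a_i\}$.

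### 5.2. Gaussian graphical models.

Let $f(\Theta)=\operatorname{tr}(S\Theta)-\nu\log\det\Theta$, with $S\succ0$ and $\nu\ge1$. Restrict it to the positive definite $m\times m$ matrices with a prescribed pattern of off-diagonal zeros, and let $n$ be the number of free entries.

For $-\log\det$ at the identity, take a direction with eigenvalues $\lambda_i$. The matrices in (R1) and (R2) have eigenvalues $-(\lambda_i+\lambda_j)$ and $2(\lambda_i^2+\lambda_i\lambda_j+\lambda_j^2)$, respectively. By the closure properties in Section 4.5, $f$ is $M$-regular with $M^2=\max\{4,6m/\nu\}$. It is also self-concordant. The cost from a warm start is thus $\widetilde{\mathcal O}(M^2+(M^2n)^{1/3})$. This is at most $\widetilde{\mathcal O}(m)$, for every pattern and every $S$.

## 6. Conclusions.

A local Hessian can be frozen without changing the target, provided it is evaluated on a closed loop of auxiliary points. The resulting chain is exact and affine invariant, and it needs no derivative of the metric. From a warm start it has nearly linear complexity for every self-concordant potential. Under (R1) and (R2) with bounded $M$, it attains the $n^{1/3}$ complexity sought in [5], up to logarithms and without product structure. On the same class, no algorithm attains that complexity from the mode.

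Several questions remain. We have not shown that the warm-start exponents are optimal. From the mode, there is a gap between the exponents $1/2$ and $5/6$ for $2$-regular potentials. Our bounds count evaluations in exact arithmetic, their logarithmic factors have not been optimized, and we report no numerical experiments. Finally, Theorem 4.5 allows Gauss–Newton metrics and nonconvex misfits, but its hypotheses must be verified for each particular inverse problem.
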